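# A Short Proof of Subspace Recovery by the Fast Median Subspace Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lerman and Maunu proved that their Fast Median Subspace (FMS) algorithm approximately recovers a subspace hidden among any fixed fraction of spherically symmetric outliers, with an exponentially small probability of failure. We give a short proof of this theorem for every power $0<p<2$ and every regularization parameter, with the same rates and an explicit constant in the exponent. The proof uses one concentration event and three inequalities. It needs no geodesics and no classification of stationary points, and it treats $p\le 1$, $p>1$ and PCA together. The same estimates improve the original bound on the number of iterations.

## 1. Introduction

In robust subspace recovery, some of the data points lie on a $d$-dimensional subspace $L_*\subset\mathbb R^D$, the others are outliers, and the task is to find $L_*$. The FMS algorithm of Lerman and Maunu [1] starts from the subspace given by principal component analysis (PCA). It then repeatedly reweights the points according to their distances from the current subspace and applies PCA again.

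The energy behind this iteration is non-convex, so descent alone does not explain why it finds $L_*$. The main guarantee of [1] is its Theorem 2, on probabilistic recovery. For spherically symmetric inliers and outliers in any fixed proportion, it says that the iterates converge to a prescribed neighborhood of $L_*$, except with probability exponentially small in the sample size. This is the theorem we reprove.

### 1.1 Previous Works

The proof in [1, §5.2] differentiates the energy along Grassmannian geodesics and determines all stationary points of the expected energy. It then excludes stationary points of the sample energy away from these. Two further covering arguments locate the PCA subspace and keep the later iterates near $L_*$. The estimates are carried out separately for $p\le1$, $1<p<2$ and PCA. Convergence to stationary points is derived from a majorization, checked by cases, and the theorems of Zangwill and Meyer on point-to-set maps.

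The closest later works concern $p=1$. Maunu, Zhang and Lerman [3] analyze the unregularized energy and gradient descent on it. Lerman, Li, Maunu and Zhang [4] prove global linear convergence of FMS with a dynamically chosen regularization, under deterministic conditions on the data. They also treat a fixed regularization chosen from the data. These results allow much more general data, but they do not give the theorem of [1] for all powers and regularizations. We know of no other proof of that theorem.

Our tools have known sources. The constancy of the expected outlier energy and the use of nets with Hoeffding's inequality come from [1] and from Lerman and Zhang [2]. Comparing the inlier and outlier parts of the gradient matrix is central to [3, 4]. Transferring a landscape from the population to the sample by uniform convergence is developed by Mei, Bai and Montanari [8]. Our descent argument is the standard one for conditional gradient methods [5]. It was applied to a related robust PCA algorithm in [6]; see [7] for reweighted least squares on manifolds in general. Our PCA estimate is the usual variational one, as in [9].

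### 1.2 This Work

Three observations shorten the proof.

1. The expected gradient is a product of three matrices, and a lower bound on its norm can be read from the factors. This replaces the geodesic calculations and the classification of stationary points.
2. PCA can be made accurate enough to cancel the Lipschitz constant of the loss, at no cost in the rate. The initial energy is then so low that descent alone keeps every iterate near $L_*$. No individual FMS step needs a probabilistic analysis.
3. The rate depends on the loss only through an upper and a lower bound on its derivative. One argument therefore covers all $p$, and PCA is the case of constant weights.

No result of [1] is used. We quote only Hoeffding's inequality for vectors and, to make a prefactor explicit, the covering number of the Grassmannian.

### 1.3 Structure of the Paper

In §2 we recall the algorithm, and in §3 we state the results. The proofs are in §4, and §5 contains closing remarks.

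## 2. The FMS Algorithm

### 2.1 Notation

Let $1\le d<D$, and let $G(D,d)$ be the set of $d$-dimensional linear subspaces of $\mathbb R^D$. For $L\in G(D,d)$, let $P_L$ be the orthogonal projector onto $L$ and put $Q_L=I-P_L$. Thus $\|Q_Lx\|$ is the distance from $x$ to $L$. Matrices carry the Frobenius inner product and norm, and $\|\cdot\|_{\rm op}$ is the operator norm. As in [1], $\operatorname{dist}(L,L')=(\sum_j\theta_j^2)^{1/2}$, where the $\theta_j$ are the principal angles between $L$ and $L'$.

### 2.2 The Energy and the Iteration

Fix data $x_1,\dots,x_N\in\mathbb R^D$ and parameters $0<p<2$ and $\delta>0$. With $\tau=p\delta$, define the weight, the loss and the energy by

$$
w(r)=\frac1{\max(r^{2-p},\tau)},\qquad \rho(r)=\int_0^r u\,w(u)\,du,\qquad F(L)=\frac1N\sum_{i=1}^N\rho(\|Q_Lx_i\|).
$$

The energy $F_{p,\delta}$ of [1] is $pNF$ plus a constant. Put

$$
M(L)=\frac1N\sum_{i=1}^N w(\|Q_Lx_i\|)\,x_ix_i^T,\qquad \Gamma(L)=Q_LM(L)P_L .
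$$

An *FMS sequence* is a sequence $(L_k)_{k\ge0}$ in which $L_{k+1}$ is spanned by top $d$ eigenvectors of $M(L_k)$. Equivalently,

$$
L_{k+1}\in\operatorname*{argmax}_{L\in G(D,d)}\ \langle M(L_k),P_L\rangle. \tag{1}
$$

It has *PCA initialization* if $L_0$ maximizes $\langle S,P_L\rangle$, where $S=\frac1N\sum_i x_ix_i^T$. This is Algorithm 1 of [1] in the form analyzed there, with exact eigenvectors and without stopping. Ties may be broken arbitrarily.

Along a smooth curve of projectors we have $\dot P=Q\dot PP+P\dot PQ$, so the derivative of $F$ is $-\frac12\langle M,\dot P\rangle=-\langle\Gamma,\dot P\rangle$. Hence $L$ is a stationary point of $F$ when $\Gamma(L)=0$.

## 3. Theoretical Justification

We first state a deterministic convergence result in §3.1. The recovery theorem follows in §3.2, and an iteration bound in §3.3.

### 3.1 General Convergence Theorem

**Theorem 1 (Convergence to Stationary Points).** *Let $(L_k)$ be an FMS sequence for an arbitrary data set.*

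*(a) The sequence $F(L_k)$ is non-increasing, and every accumulation point $L$ of $(L_k)$ satisfies $\Gamma(L)=0$.*

*(b) Identify subspaces that have the same weight vector $(w(\|Q_Lx_i\|))_{i\le N}$. Then $(L_k)$ converges, or its accumulation points form a continuum. The same alternative holds in $G(D,d)$ itself if $M(L)$ has a unique top $d$-dimensional eigenspace at every accumulation point $L$.*

Only part (a) is needed for recovery. Part (b) is included for comparison with [1, Theorem 1], whose proof introduces the same identification but whose statement does not mention ties. Some provision for ties is necessary. For $d=1$ and the data $e_1,e_2\in\mathbb R^2$, an FMS sequence may alternate forever between the two diagonals.

### 3.2 Recovery for a Special Model of Data

Fix $L_*\in G(D,d)$ and an inlier fraction $0<\alpha\le1$. Let $\mu_0$ and $\mu_1$ be the uniform distributions on the unit spheres of $\mathbb R^D$ and $L_*$, respectively, and let

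$$
\mu=(1-\alpha)\mu_0+\alpha\mu_1 .
$$

The following is [1, Theorem 2], with an explicit value of $C_2$.

**Theorem 2 (Probabilistic Recovery).** *Let $x_1,\dots,x_N$ be independent samples from $\mu$, let $0<\eta\le\pi/6$, and put*

$$
R=\begin{cases}
(p\delta)^{2(1-p)/(2-p)}\,\min\Big(\big(\tfrac\pi6\big)^{2(p-1)},\ \dfrac{\eta^2}{(p\delta)^2}\Big), & 0<p\le1,\\[3mm]
\min\Big(\eta^{2(p-1)},\ \dfrac{\eta^2}{(p\delta)^2}\Big), & 1<p<2.
\end{cases}
$$

*With probability at least $1-C_1e^{-C_2NR}$, every FMS sequence with PCA initialization converges to the $\eta$-neighborhood of $L_*$, that is,*

$$
\limsup_{k\to\infty}\ \operatorname{dist}(L_k,L_*)<\eta .
$$

*With probability at least $1-C_1'e^{-C_2N\eta^2}$, every PCA subspace lies in this neighborhood. Here $C_2=10^{-5}\alpha^2/d^4$, and $C_1,C_1'$ do not depend on $N$.*

For data on the unit sphere, every $\tau\ge1$ gives constant weights and hence the same FMS sequences. **Under this model we may therefore take $\tau=\min(p\delta,1)$**, and we do so. Define

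$$
\Lambda=\begin{cases}\tau^{-(1-p)/(2-p)},&p\le1,\\ 1,&p>1,\end{cases}
\qquad\qquad
\kappa=\min\Big(1,\ \eta^{p-1},\ \frac\eta\tau\Big).
$$

The proof gives $C_1=2\big(Cd^2/(\alpha\kappa\tau)\big)^{d(D-d)}$, where $C$ is an absolute constant.

### 3.3 The Number of Iterations

**Theorem 3 (Iteration Bound).** *In the setting of Theorem 2, with probability at least $1-C_1e^{-C_2NR}$, every FMS sequence with PCA initialization has at most $8d/(\alpha\tau\kappa)$ indices $k$ with $\operatorname{dist}(L_k,L_*)\ge\eta$.*

For fixed $d$ and $\alpha$ and for $p\delta\le1$, the corresponding bound in [1, Theorem 5] is $O(1/(\tau\kappa^2))$.

## 4. Proof of Theorems

### 4.1 Proof of Theorem 1

**Part (a).** The function $u\mapsto\rho(\sqrt u)$ has the non-increasing derivative $w(\sqrt u)/2$, so it is concave and lies below its tangents. Apply this at $u=\|Q_Lx_i\|^2$ and average over $i$. For all $L,L'$ we get

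$$
F(L')\le F(L)-\tfrac12\langle M(L),P_{L'}-P_L\rangle. \tag{2}
$$

Let $\Delta(L)=\max_{L'}\langle M(L),P_{L'}-P_L\rangle$, which is continuous and nonnegative. By (1) and (2),

$$
F(L_{k+1})\le F(L_k)-\tfrac12\Delta(L_k). \tag{3}
$$

Thus $F(L_k)$ is non-increasing, and $\Delta(L_k)\to0$ because $F\ge0$. Every accumulation point $L$ therefore has $\Delta(L)=0$. This means that $L$ is spanned by top eigenvectors of $M(L)$, so $Q_LM(L)P_L=0$.

**Part (b).** Let $(L,L')$ be an accumulation point of the pairs $(L_k,L_{k+1})$. Then $F(L')=F(L)$ and $\langle M(L),P_{L'}-P_L\rangle=\Delta(L)=0$. So both subspaces are top eigenspaces of $M(L)$, and under the uniqueness assumption they coincide. In any case, each tangent inequality used in (2) is an equality. A differentiable concave function has the same slope at all points where it meets a given tangent, so $L$ and $L'$ have the same weights.

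By compactness, the distance between consecutive weight vectors tends to zero. Under the uniqueness assumption, so does $\operatorname{dist}(L_k,L_{k+1})$. We finish with Ostrowski's observation that a sequence with vanishing steps in a compact metric space has a connected set of accumulation points. Indeed, if this set split into two nonempty compact parts at positive distance, the sequence would cross the gap infinitely often and would accumulate in it. ∎

### 4.2 Proof of Theorem 2

In §4.2.1 we estimate the expectations $\bar S$, $\bar F(L)$ and $\bar\Gamma(L)$ of $S$, $F(L)$ and $\Gamma(L)$. In §4.2.2 we show that all three quantities concentrate, and in §4.2.3 we combine these facts.

We use the following bounds for $0\le r\le1$:

$$
w(r)\ge1,\qquad rw(r)\le\Lambda\le1/\tau,\qquad rw(r)\ge\kappa/2\ \text{ if } r\ge\eta/2. \tag{4}
$$

The first holds because $\tau\le1$. The others follow from $rw(r)=\min(r^{p-1},r/\tau)$. For $p\le1$ this minimum is largest at $r=\tau^{1/(2-p)}$, and $r^{p-1}\ge1$. For $p>1$ we have $r^{p-1}\le1$, and $r^{p-1}\ge\eta^{p-1}/2$ when $r\ge\eta/2$.

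Let $U$ be a $D\times d$ matrix whose columns are an orthonormal basis of $L_*$. We measure the error by $s(L)=\|Q_LU\|$. Since $s(L)^2=\sum_j\sin^2\theta_j$, where the $\theta_j$ are the principal angles between $L$ and $L_*$,

$$
\|P_L-P_{L_*}\|=\sqrt2\,s(L),\qquad \operatorname{dist}(L,L_*)\le\tfrac\pi2\,s(L). \tag{5}
$$

#### 4.2.1 The Expected Energy and Gradient

**Lemma 1.** *There is a constant $b$ such that, for every $L\in G(D,d)$ and $s=s(L)$,*

$$
\langle\bar S,P_{L_*}-P_L\rangle=\frac{\alpha s^2}{d}, \tag{6}
$$

$$
\frac{\alpha s^2}{2d}\le\bar F(L)-b\le\alpha\Lambda s, \tag{7}
$$

$$
\|\bar\Gamma(L)\|\ge\frac\alpha d\,s\,w(s)\sqrt{1-s^2}\qquad\text{if } s\le1. \tag{8}
$$

*Proof.* Write $P=P_L$ and $Q=Q_L$. For an outlier $x$, the distribution of $\|Qx\|$ does not depend on $L$. Outliers therefore contribute zero to (6) and a constant $b$ to $\bar F$. They also contribute zero to $\bar\Gamma(L)$, because reflection across $L$ preserves $\mu_0$ and changes the sign of $w(\|Qx\|)Qxx^TP$.

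An inlier is $x=Uz$, with $z$ uniform on the unit sphere of $\mathbb R^d$, so that $\mathbb E\,zz^T=I/d$. Its distance $r=\|QUz\|$ from $L$ satisfies $r\le\min(s,1)$ and $\mathbb E\,r^2=s^2/d$. This proves (6). It also proves (7), since $r^2/2\le\rho(r)\le\Lambda r$ by (4).

Finally,

$$
\bar\Gamma(L)=\alpha\,(QU)\,W\,(U^TP),\qquad W=\mathbb E\big[w(r)\,zz^T\big].
$$

The factor $QU$ has Frobenius norm $s$. Since $w$ is non-increasing, $W\succeq\frac{w(s)}dI$. The last factor satisfies

$$
(U^TP)(U^TP)^T=I-(QU)^T(QU)\succeq(1-s^2)I.
$$

Now (8) follows from two uses of the fact that $BB^T\succeq c^2I$ implies $\|AB\|\ge c\|A\|$. ∎

#### 4.2.2 A Single Concentration Event

We use two standard facts.

* **Hoeffding's inequality for vectors** [10, Theorem 3.5]. If $\xi_1,\dots,\xi_N$ are i.i.d. vectors in a Euclidean space and $\|\xi_i\|\le B$, then $\Pr\big(\|\frac1N\sum_i\xi_i-\mathbb E\xi_1\|\ge u\big)\le2e^{-Nu^2/(8B^2)}$ for $u>0$.
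* **Nets** [11, 12]. For $0<\varepsilon\le1$, the space $G(D,d)$ with the metric $\|P_L-P_{L'}\|_{\rm op}$ has an $\varepsilon$-net of at most $(C_0/\varepsilon)^{d(D-d)}$ points, where $C_0$ is an absolute constant.

These forms serve only to give good constants. Compactness and the scalar Hoeffding inequality, applied entrywise, would suffice for the statement in [1], which allows $C_2$ to depend on $D$.

**Lemma 2.** *Let $0<t\le1$. With probability at least $1-2\big(12C_0/(t\tau)\big)^{d(D-d)}e^{-Nt^2/(96\Lambda^2)}$, all $L\in G(D,d)$ satisfy*

$$
\|S-\bar S\|\le t/\Lambda,\qquad |F(L)-\bar F(L)|\le t,\qquad \|\Gamma(L)-\bar\Gamma(L)\|\le t. \tag{9}
$$

*Proof.* The triple $(\Lambda S,F(L),\Gamma(L))$ is the sample mean of

$$
f_L(x)=\Big(\Lambda xx^T,\ \ \rho(\|Q_Lx\|),\ \ w(\|Q_Lx\|)\,Q_Lx\,(P_Lx)^T\Big),
$$

and $\|f_L(x)\|\le\sqrt3\,\Lambda$ for unit vectors $x$, by (4).

The map $y\mapsto w(\|y\|)y$ is $1/\tau$-Lipschitz. Indeed, it is continuous, and off one sphere its Jacobian is symmetric with eigenvalues in $\{w(\|y\|),(p-1)w(\|y\|)\}$. Thus, if $\|P_L-P_{L'}\|_{\rm op}\le\varepsilon$, the three components of $f_L(x)-f_{L'}(x)$ have norms at most $0$, $\Lambda\varepsilon$ and $(1/\tau+\Lambda)\varepsilon$. Hence $\|f_L(x)-f_{L'}(x)\|\le3\varepsilon/\tau$.

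Take a net with $\varepsilon=t\tau/12$. By Hoeffding's inequality and a union bound, with the stated probability the sample mean of $f_L$ is within $t/2$ of its expectation at every point of the net. Passing from an arbitrary $L$ to the nearest point of the net changes the sample mean and the expectation by at most $t/4$ each. ∎

#### 4.2.3 Conclusion of Theorem 2

Put $t=\alpha\kappa/(16d^2)$ and assume that (9) holds.

*Step 1: PCA has low energy.* Let $s_0=s(L_0)$. The definition of $L_0$ gives $\langle S,P_{L_*}-P_{L_0}\rangle\le0$. By (6), (9) and (5),

$$
\frac{\alpha s_0^2}d\le\langle\bar S-S,\ P_{L_*}-P_{L_0}\rangle\le\frac{\sqrt2\,t\,s_0}\Lambda .
$$

So $\alpha\Lambda s_0\le\sqrt2\,dt$, and (7) and (9) give

$$
F(L_0)\le b+\alpha\Lambda s_0+t\le b+3dt. \tag{10}
$$

*Step 2: subspaces of low energy are near $L_*$.* Suppose that $F(L)\le F(L_0)$, and let $s=s(L)$. By (7), (9) and (10),

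$$
\frac{\alpha s^2}{2d}\le F(L)+t-b\le4dt\le\frac\alpha{4d}.
$$

Thus $s^2\le1/2$.

*Step 3: those outside the $\eta$-neighborhood are not stationary.* Suppose also that $\operatorname{dist}(L,L_*)\ge\eta$. Then $s\ge\eta/2$ by (5), and so $sw(s)\ge\kappa/2$ by (4). By (8) and (9),

$$
\|\Gamma(L)\|\ge\frac{\alpha\kappa}{2\sqrt2\,d}-t=(4\sqrt2\,d-1)\,t\ge4dt>0. \tag{11}
$$

By Theorem 1(a), every accumulation point $L$ of $(L_k)$ has $F(L)\le F(L_0)$ and $\Gamma(L)=0$. It must therefore satisfy $\operatorname{dist}(L,L_*)<\eta$. Since $G(D,d)$ is compact, $\limsup_k\operatorname{dist}(L_k,L_*)<\eta$.

It remains to read off the probability. The prefactor in Lemma 2 is the $C_1$ given in §3.2, and the exponent is

$$
\frac{Nt^2}{96\Lambda^2}=\frac{\alpha^2N}{24576\,d^4}\cdot\frac{\kappa^2}{\Lambda^2}.
$$

We have $\kappa^2/\Lambda^2\ge R/4$. For $p\delta\le1$ this follows from the definitions and $(\pi/6)^{2(p-1)}<4$. For $p\delta>1$ we have $\kappa^2/\Lambda^2=\eta^2\ge R$. So the exponent is at least $C_2NR$.

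For the statement about PCA, take $p=\delta=1$. Then all weights equal $1$, the constant sequence at any PCA subspace is an FMS sequence, and $R=\eta^2$. ∎

### 4.3 Proof of Theorem 3

We first show that $\Delta(L)\ge\tau\|\Gamma(L)\|^2$. Omit $L$ from the notation, let $\Omega=\Gamma-\Gamma^T$, and put $h(u)=\langle M,e^{u\Omega}Pe^{-u\Omega}\rangle$. We have $\Omega P-P\Omega=\Gamma+\Gamma^T$, $\Gamma^2=0$ and $0\preceq M\preceq I/\tau$. Hence

$$
h'(0)=2\|\Gamma\|^2,\qquad h''(u)=2\big\langle e^{-u\Omega}Me^{u\Omega},\ \Gamma\Gamma^T-\Gamma^T\Gamma\big\rangle\ge-\frac2\tau\|\Gamma\|^2 .
$$

Since $e^{u\Omega}$ is orthogonal, $\Delta\ge h(\tau)-h(0)\ge\tau\|\Gamma\|^2$.

Now work on the event of §4.2.3. By (3) and (11), each step with $\operatorname{dist}(L_k,L_*)\ge\eta$ lowers $F$ by at least $\tau(4dt)^2/2$. The energy starts at no more than $b+3dt$ by (10), and it never falls below $b-t$ by (7) and (9). The number of such steps is therefore at most $1/(2\tau dt)=8d/(\alpha\tau\kappa)$. ∎

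## 5. Conclusions

Under the spherical model, FMS succeeds because PCA starts it in a sublevel set of the energy whose stationary points are all close to $L_*$. The same argument applies to any descent method for $F$ that starts at PCA and has only stationary accumulation points. We have not treated the further results of [1] on noise, on two lines, or on local linear convergence.
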